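# A Berry–Esseen theorem for the PaRIS algorithm, with optimal rate in both the number of particles and the time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsson and Westerborn proved that their online smoother PaRIS is asymptotically Gaussian when the number $N$ of particles tends to infinity at a fixed time $t$. Under strong mixing, they also bounded the asymptotic variance linearly in $t$. Under the same mixing assumptions we prove a Gaussian approximation that holds for every $N\ge2$ and every $t\ge1$. With at least two backward draws per particle and a non-degenerate additive functional, the standardized estimator is within $C/\sqrt{Nt}$ of the Gaussian law in Kolmogorov distance. This order is optimal. In particular, the central limit theorem holds for a fixed number of particles as time increases. With one backward draw, asymptotic normality can fail when $t=N\to\infty$.

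## 1 Introduction

This paper concerns the distribution of the Monte Carlo error in online smoothing for general hidden Markov models (HMMs). Let $\phi_{0:t|t}$ be the law of the hidden states $X_{0:t}$ given the observations up to time $t$. The task is to compute

$$
\theta_t=\phi_{0:t|t}h_t,\qquad h_t(x_{0:t})=\sum_{s=0}^{t-1}\tilde h_s(x_s,x_{s+1}).
$$

Scores and the statistics of the EM algorithm have this form.

The particle-based, rapid incremental smoother (PaRIS) of Olsson and Westerborn [15] produces an estimate $\hat\theta_t$ from $N$ particles and $\tilde N$ backward draws per particle. The main theorem of [15] (Theorem 3 and Corollary 5) states that, for fixed $t$, $\sqrt N(\hat\theta_t-\theta_t)$ converges to a centered Gaussian law with variance $\sigma_t^2$. Their Theorem 8 adds that $\sigma_t^2=O(t)$ under strong mixing if $\tilde N\ge2$.

These results send $N$ to infinity first. An online algorithm is run with $N$ fixed and $t$ increasing, so one would like a Gaussian approximation that requires no relation between the two.

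### 1.1 Previous work

PaRIS is a randomized version of forward-filtering backward smoothing (FFBSm). Central limit theorems (CLTs) at a fixed time are proved for FFBSm in [6, 9], and for extensions of PaRIS in [11, 14]. For finite $N$, Dubarry and Le Corff [10] bound the $L^p$ error of FFBSm by a multiple of $\sqrt{t/N}+t/N$. Dau and Chopin [5] obtain an $L^2$ bound of that order for a class of smoothers that includes PaRIS. Bias and deviation bounds are studied in [2]. These finite-sample results control the size of the error but do not approximate its law.

For forward particle systems, Del Moral and Tindel [7] prove a Berry–Esseen bound at a fixed time. Bérard, Del Moral and Doucet [1] prove a CLT for the logarithm of the normalizing constant estimate when $t/N$ converges. Berry–Esseen bounds for additive functionals of uniformly elliptic inhomogeneous Markov chains are known [8]. They do not apply here, because $\hat\theta_t$ is not an additive functional of the particle clouds, and the ellipticity of the cloud chain deteriorates with $N$. We know of no published rate in the CLT for PaRIS.

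### 1.2 Our approach

Our main result, Theorem 1, is a Lyapunov-type Berry–Esseen bound whose constant depends on neither $N$ nor $t$. It gives

- the optimal rate $(Nt)^{-1/2}$ for joint smoothing, and hence a CLT whenever $Nt\to\infty$;
- the rate $N^{-1/2}$, uniformly in time, for marginal smoothing.

We also show that the threshold $\tilde N\ge2$, which [15] identified for the growth of the variance, is needed for Gaussianity itself.

The proof writes $\hat\theta_t$ as the FFBSm estimator plus a backward sampling error. Given the forward particles, the latter is a function of independent draws, and Stein's method shows that it is nearly Gaussian with a *nonrandom* variance. This Gaussian component smooths the indicator functions in the Kolmogorov distance. The FFBSm part then has to be tested only against smooth functions, for which a martingale Lindeberg argument gives the full rate.

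Several ingredients are borrowed. The telescoping decomposition of the FFBSm error comes from [6, 9, 10], and a second-order expansion in the local sampling errors is used in [1]. That the particle filter forgets in $O(\log N)$ steps is due to Karjalainen, Lee, Singh and Vihola [12]; we adapt their proof because our weights need not be bounded below. Mixing of products of sparse backward matrices is the key idea of [5]. Our Stein lemma is a variant of those in [3, 13, 17] and uses the monotonicity argument of Shao and Zhang [16, 17].

### 1.3 Outline

Section 2 defines the model and the algorithm. Section 3 states the results, Section 4 shows that they are sharp, and Section 5 concludes. The proofs are in Appendix A and the Stein lemma is in Appendix B.

## 2 Preliminaries

### 2.1 Notation

We write $\nu f=\int f\,d\nu$ and $\operatorname{osc}f=\sup f-\inf f$. The variable $Z$ is standard Gaussian and independent of everything else, and $\Phi$ is its distribution function. For a random variable $M$ with positive variance, set

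$$
\mathsf d(M)=\sup_{z\in\mathbb R}\left|\mathbb P\left(\frac{M-\mathbb EM}{\sqrt{\operatorname{Var}M}}\le z\right)-\Phi(z)\right|.
$$

The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. Unless stated otherwise, they depend only on $\tilde N$ and on the constants of Assumption 1 below. We write $x\asymp y$ for $cy\le x\le Cy$.

### 2.2 Hidden Markov models

The hidden chain has initial law $\chi$ and transition kernel $Q(x,dx')=q(x,x')\mu(dx')$ on a measurable space $\mathsf X$. The observations are fixed, and $g_s$ is the likelihood of observation $s$. The predictors and filters are

$$
\eta_0=\chi,\qquad \phi_sf=\eta_s(g_sf)/\eta_sg_s,\qquad \eta_{s+1}=\phi_sQ .
$$

Fix $t\ge1$ and put $L_sf=Q(g_{s+1}f)$. Let $\psi_s$ be the multiple of $L_s\cdots L_{t-1}1$ with $\phi_s\psi_s=1$, and let $\gamma_s=g_s\psi_s/\eta_sg_s$. The marginal $\phi_{s|t}$ of $\phi_{0:t|t}$ has density $\psi_s$ with respect to $\phi_s$ and density $\gamma_s$ with respect to $\eta_s$.

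The backward kernel from time $s$ to time $s-1$ is

$$
B_s(x,dy)=\frac{\phi_{s-1}(dy)\,q(y,x)}{\phi_{s-1}q(\cdot,x)}. \tag{2.1}
$$

For a function of two variables, $B_sf(x)=\int B_s(x,dy)f(y,x)$. Put $B_{s,r}=B_s\cdots B_{r+1}$, with $B_{s,s}$ the identity. Starting from $T_0=U_0=0$, define

$$
\begin{aligned}
T_s(x)&=\int B_s(x,dy)\{T_{s-1}(y)+\tilde h_{s-1}(y,x)\},\\
v_s(x)&=\int B_s(x,dy)\{T_{s-1}(y)+\tilde h_{s-1}(y,x)-T_s(x)\}^2,\\
U_s&=\tilde N^{-1}(v_s+B_sU_{s-1}).
\end{aligned}\tag{2.2}
$$

Finally, let $H_s(x)$ be the expectation of $\sum_{u=s}^{t-1}\tilde h_u(X_u,X_{u+1})$ given $X_s=x$ under $\phi_{0:t|t}$. Thus $T_s+H_s$ is the conditional expectation of $h_t$ given $X_s$.

### 2.3 Particle-based smoothing in HMMs

The bootstrap filter generates a Markov chain of clouds $\xi_s=(\xi_s^i)_{i=1}^N$. Let $\mathcal F_s=\sigma(\xi_{0:s})$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{s-1}$, the $\xi_s^i$ are i.i.d. with law $\eta_s^N$, where

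$$
\eta_0^N=\chi,\qquad w_s^i=\frac{g_s(\xi_s^i)}{\sum_jg_s(\xi_s^j)},\qquad \phi_s^N=\sum_iw_s^i\delta_{\xi_s^i},\qquad \eta_{s+1}^N=\phi_s^NQ .
$$

We also write $m_s=N^{-1}\sum_i\delta_{\xi_s^i}$. Replacing each filter by its particle version in (2.1) and (2.2) defines $B_s^N,T_s^N,v_s^N,U_s^N$. All four are $\mathcal F_{s-1}$-measurable. The FFBSm estimator is $G=\phi_t^NT_t^N$.

Let $\Lambda_s$ be the stochastic matrix with $\Lambda_s(i,j)\propto w_{s-1}^jq(\xi_{s-1}^j,\xi_s^i)$. For each $(s,i)$, PaRIS draws $\tilde N$ indices from $\Lambda_s(i,\cdot)$. All these draws are independent given $\mathcal F_t$. Let $\hat\Lambda_s(i,j)$ be the fraction of the draws for $(s,i)$ that equal $j$. The algorithm computes

$$
\tau_0^i=0,\qquad \tau_s^i=\sum_j\hat\Lambda_s(i,j)\{\tau_{s-1}^j+\tilde h_{s-1}(\xi_{s-1}^j,\xi_s^i)\},\qquad \hat\theta_t=\sum_iw_t^i\tau_t^i .
$$

Then $\mathbb E[\hat\theta_t\mid\mathcal F_t]=G$. With $W=\hat\theta_t-G$, $\Sigma_G=\operatorname{Var}G$ and $\Sigma_W=\mathbb EW^2$, we have $\operatorname{Var}\hat\theta_t=\Sigma_G+\Sigma_W$.

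## 3 Main results

We use the assumptions of the stability theorems of [15].

**Assumption 1.** The measure $\mu$ is a probability measure, and there are positive constants such that

$$
\underline\varepsilon\le q\le\bar\varepsilon,\qquad 0<g_s\le\bar\delta,\qquad Qg_{s+1}\ge\underline\delta\quad(s\ge0),\qquad \chi g_0\ge\underline\delta .
$$

The normalization of $\mu$ and the last inequality are no restrictions, since $\mu$ is necessarily finite and $\chi g_0>0$.

The terms $\tilde h_s$ are bounded and measurable. Put

$$
a_s=\operatorname{osc}\tilde h_s,\qquad A_p=\sum_{s<t}a_s^p,\qquad f_s=\gamma_s(T_s+H_s-\theta_t).
$$

The asymptotic variance is

$$
\sigma_t^2=\tilde\sigma_t^2+\varsigma_t^2,\qquad \tilde\sigma_t^2=\sum_{s=0}^t\eta_s(f_s^2),\qquad \varsigma_t^2=\sum_{s=1}^t\eta_s(\gamma_s^2U_s).
$$

These are the FFBSm term and the backward sampling term of [15, Corollary 5]. We include in $\tilde\sigma_t^2$ the contribution $s=0$ of the initial sample, which the formula in the 2014 arXiv version omits.

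### 3.1 The Berry–Esseen bound

**Theorem 1.** *Let Assumption 1 hold and let $\tilde N\ge2$. For all $N\ge2$, all $t\ge1$ and every additive functional with $\varsigma_t>0$,*

$$
\mathsf d(\hat\theta_t)\le\frac{C}{\sqrt N}\left(\frac{A_3}{\varsigma_t^3}+\frac{A_4^{1/2}}{\varsigma_t^2}\right).
$$

*The constant $C$ depends only on $\tilde N,\underline\varepsilon,\bar\varepsilon,\underline\delta,\bar\delta$.*

The next result shows that $\varsigma_t$ vanishes only when the problem is one of filtering, and that $\varsigma_t$ is comparable to $\sigma_t$ up to a boundary term.

**Proposition 2.** *Let Assumption 1 hold and let $N,\tilde N\ge2$. Then:*

1. *$N\Sigma_W\ge c\,\varsigma_t^2$.*
2. *$\varsigma_t=0$ if and only if $h_t$ is $\phi_{0:t|t}$-a.s. a function of $x_t$ alone.*
3. *$\varsigma_t^2\le\sigma_t^2\le C\operatorname{Var}_{\phi_{0:t|t}}(h_t)$ and $\operatorname{Var}_{\phi_{0:t|t}}(h_t)\le C(\varsigma_t^2+\max_sa_s^2)$.*

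Theorem 1 uses the exact mean and variance. The following auxiliary result connects them to the normalization of [15]. Set $b_t=-\sum_{s=0}^t\eta_s(\gamma_sf_s)$.

**Proposition 3.** *Let Assumption 1 hold and let $N,\tilde N\ge2$. Then $|b_t|\le CA_1$, $\sigma_t^2\le CA_2$, and*

$$
\left|\mathbb E\hat\theta_t-\theta_t-\frac{b_t}N\right|\le\frac{CA_1}{N^2},\qquad \left|N\operatorname{Var}\hat\theta_t-\sigma_t^2\right|\le\frac{CA_2}N .
$$

### 3.2 Joint and marginal smoothing

In this subsection $C$ may also depend on a given $c_0>0$.

**Corollary 4 (joint smoothing).** *Let Assumption 1 hold and let $N,\tilde N\ge2$. Suppose that $a_s\le a$ for all $s$ and that $\varsigma_t^2\ge c_0a^2t>0$. Then*

$$
\mathsf d(\hat\theta_t)\le\frac{C}{\sqrt{Nt}}. \tag{3.1}
$$

*Moreover,*

$$
\sup_z\left|\mathbb P\left(\frac{\sqrt N(\hat\theta_t-\theta_t)}{\sigma_t}\le z\right)-\Phi\left(z-\frac{b_t}{\sigma_t\sqrt N}\right)\right|\le\frac{C}{\sqrt{Nt}}\left(1+\frac tN\right). \tag{3.2}
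$$

By Proposition 2(3), for large $t$ the hypothesis on $\varsigma_t$ is equivalent to linear growth of $\sigma_t^2$, and also to linear growth of the posterior variance of $h_t$.

**Corollary 5 (marginal smoothing).** *Let Assumption 1 hold and let $N,\tilde N\ge2$. Suppose that $h_t(x_{0:t})=k(x_{\hat s})$ and that $\operatorname{Var}_{\phi_{\hat s}}(k)\ge c_0(\operatorname{osc}k)^2>0$. Then, for all $t>\hat s$,*

$$
\sup_z\left|\mathbb P\big(\sqrt N(\hat\theta_t-\theta_t)/\sigma_t\le z\big)-\Phi(z)\right|\le C/\sqrt N .
$$

## 4 Examples

One elementary model shows that both the rate (3.1) and the condition $\tilde N\ge2$ are sharp.

**Proposition 6.** *Let $\mathsf X=\{0,1\}$, let $\chi=\mu$ be the Bernoulli$(1/3)$ law, and let $q\equiv1$, $g_s\equiv1$ and $\tilde h_s(x,x')=x$.*

1. *If $\tilde N\ge2$, then $\mathsf d(\hat\theta_t)\asymp(Nt)^{-1/2}$ for all $N\ge2$ and $t\ge1$ with $Nt$ sufficiently large.*
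2. *If $\tilde N=1$ and $t=N$, then $\liminf_{N\to\infty}\mathsf d(\hat\theta_t)>0$.*

In the second case the estimator is close to a mixture of Gaussian laws, whose variance is determined by the random genealogy of the backward paths.

The centering in (3.1) matters too. Take $q\equiv1$, $\chi=\mu$, $g_s=g$ not $\mu$-a.s. constant, and $\tilde h_s(x,x')=g(x)$. Then $\varsigma_t^2$ and $\sigma_t^2$ grow linearly, and $b_t=-t\operatorname{Var}_{\phi_0}(g)/\mu g$. By (3.1) and Proposition 3, as $N\to\infty$ the variable $\sqrt N(\hat\theta_t-\theta_t)/\sigma_t$ is asymptotically standard Gaussian if and only if $t/N\to0$.

## 5 Conclusions

With two or more backward draws, the law of PaRIS approaches a Gaussian law at the same rate as a sum of $Nt$ independent variables, whatever the relative sizes of $N$ and $t$. Like the stability theorems of [15], and unlike its fixed-time CLT, our results use strong mixing. The constants depend on $\tilde N$, because the proof uses the backward sampling noise for smoothing. The limit $\tilde N=\infty$, which is FFBSm, is therefore not covered.

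## Appendix A: Proofs

### A.1 Two prefatory lemmas

Adding constants to the $\tilde h_s$ shifts $\hat\theta_t$ and $\theta_t$ equally, so we assume $|\tilde h_s|\le a_s$. Put $\alpha_s=\max_{0\le u<t}a_u(1+|s-u|)^{-2}$. Then

$$
a_s\le\alpha_s,\qquad \alpha_u\le(1+|u-s|)^2\alpha_s,\qquad \sum_s\alpha_s^\ell\le CA_\ell\quad(\ell\ge1). \tag{A.1}
$$

In the presence of a factor $\rho^{|u-s|}$ we will replace $\alpha_u$ by $C\alpha_s$, enlarging $\rho$, without comment.

From now on, $M=O(\alpha)$ means that $\|M\|_p\le C_p\alpha$ for every $p\in[1,\infty)$. For a random function, the bound is uniform over nonrandom arguments. A jointly measurable random function is *predictable at $s$* if it is $\mathcal F_{s-1}$-measurable. We write

$$
P_rM=\mathbb E[M\mid\mathcal F_r]-\mathbb E[M\mid\mathcal F_{r-1}],
$$

where conditional expectations are computed with the transition kernels of the cloud chain.

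Let $\kappa=\underline\varepsilon/\bar\varepsilon$. Assumption 1 gives

$$
\kappa\phi_{s-1}\le B_s(x,\cdot)\le\kappa^{-1}\phi_{s-1},\quad \kappa w_{s-1}^j\le\Lambda_s(i,j)\le\kappa^{-1}w_{s-1}^j,\quad \kappa\eta_s\le\eta_s^N\le\kappa^{-1}\eta_s, \tag{A.2}
$$

and the first bound also holds for $B_s^N$ and $\phi^N_{s-1}$. Any two values of $L_r\cdots L_{s-1}1$ have ratio at least $\kappa$, so $\kappa\le\psi_s\le\kappa^{-1}$. The backward kernels, and the forward transition kernels of any smoothing distribution, satisfy Doeblin's condition with constant $\kappa$. They therefore contract oscillations by the factor $1-\kappa$. It follows that

$$
\operatorname{osc}T_s,\ \operatorname{osc}T_s^N,\ \operatorname{osc}H_s\le C\alpha_s,\qquad v_s,\ v_s^N,\ U_s,\ U_s^N\le C\alpha_s^2. \tag{A.3}
$$

Let $K_s=N\max_iw_s^i\le\min(N,\bar\delta/m_sg_s)$. Hoeffding's inequality gives $\mathbb P(m_sg_s<\underline\delta/2)\le e^{-cN}$, so $K_s=O(1)$. If $f=O(\alpha)$ is predictable at $s$, then (A.2) and the Marcinkiewicz–Zygmund inequality give

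$$
m_s|f|=O(\alpha),\qquad (m_s-\eta_s^N)f=O(\alpha N^{-1/2}). \tag{A.4}
$$

**One sampling step.** Let $\beta>0$ be nonrandom with $\inf\beta\ge\kappa\sup\beta$. Let $k$ be predictable at $s$ with $\operatorname{osc}k\le\alpha$. Define

$$
Y_s(\beta,k)=\frac{\phi_s^N(\beta k)}{\phi_s^N\beta}-\frac{\eta_s^N(g_s\beta k)}{\eta_s^N(g_s\beta)}
$$

and

$$
\gamma=\frac{g_s\beta}{\eta_s^N(g_s\beta)}\le C,\qquad f=\gamma\{k-\eta_s^N(\gamma k)\},\qquad \lambda=m_sf,\qquad \zeta=m_s\gamma-1. \tag{A.5}
$$

Given $\mathcal F_{s-1}$, both $\lambda$ and $\zeta$ are averages of centered i.i.d. variables. The variable $Y=Y_s(\beta,k)$ satisfies $|Y|\le\alpha$ and $Y=\lambda-Y\zeta$. Hence $Y=O(\alpha N^{-1/2})$, and iteration gives

$$
Y=\lambda\sum_{j<\ell}(-\zeta)^j+O(\alpha N^{-(\ell+1)/2})\qquad(\ell=0,1,2,3). \tag{A.6}
$$

These bounds also hold conditionally on $\mathcal F_{s-1}$.

**Regular variables.** We call $M$ *regular at $s$, with scale $\alpha$ and limit $y$*, if $y$ is nonrandom, $|y|\le C\alpha$, and

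$$
M-y=O(\alpha N^{-1/2}),\qquad |\mathbb EM-y|\le C\alpha/N,\qquad P_rM=O(\alpha\rho^{|r-s|}N^{-1/2}+\alpha/N)\ \text{ for all }r.
$$

For a family of variables, the constants must be uniform. We use two sets of rules.

(a) A sum of martingale differences $\Delta_r=O(\alpha\rho^{|r-s|}N^{-1/2})$ is regular with limit $0$, and so is any variable that is $O(\alpha/N)$. Regularity is preserved by finite sums and by integration against nonrandom signed measures of bounded variation. If $M_u$ is regular at $u$ with scale $\rho^{|u-s|}\alpha_u^\ell$, then $\sum_uM_u$ is regular at $s$ with scale $\alpha_s^\ell$. All of this follows from Minkowski's inequality.

(b) A product of two variables regular at $s$ is regular, and scales and limits multiply. Indeed, $(M-y)(M'-y')$ is of order $1/N$ relative to the product of the scales. The quotient $R=M/M'$ is regular with limit $y/y'$ provided that $M'$ has scale $1$, $y'\ge c$ and $R=O(\alpha)$. To see this, use the identity
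$$y'R-y=(M-y)-R(M'-y').$$
It gives $R-y/y'=O(\alpha N^{-1/2})$. One may then replace $R$ by $y/y'$ on the right at a cost $O(\alpha/N)$.

Fix $x_*\in\mathsf X$ and write $[k]=k-k(x_*)$.

**Lemma 7.** *Let $f$ be predictable at $s$.*

1. *If $|f|\le C\alpha$ and the variables $f(x)$ are regular at $s$ with scale $\alpha$ and limits $f^0(x)$, then so are $\eta_s^Nf$, $m_sf$ and $\phi_s^Nf$, with limits $\eta_sf^0$, $\eta_sf^0$ and $\phi_sf^0$.*
2. *If $f=O(\alpha)$, then $(\phi_s^N-\phi_s)f$ and $(B_{s+1}^N-B_{s+1})f$ are $O(\alpha N^{-1/2})$.*
3. *The variables $[T_s^N](x)$ and $U_s^N(x)$ are regular at $s$, with scales $\alpha_s$ and $\alpha_s^2$ and limits $[T_s](x)$ and $U_s(x)$.*

*Proof.* (1) First let $f$ be nonrandom. Put $\beta_r=L_r\cdots L_{s-1}1$ and $k_r=L_r\cdots L_{s-1}f/\beta_r$. Telescoping gives

$$
\phi_s^Nf-\phi_sf=\sum_{r=0}^sY_r(\beta_r,k_r),\qquad \operatorname{osc}k_r\le(1-\kappa)^{s-r}\operatorname{osc}f. \tag{A.7}
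$$

By (A.6) with $\ell=1$ and (a), $\phi_s^Nf$ is regular. In particular, for $s\ge1$ the density $p_s^N(x)=\phi_{s-1}^Nq(\cdot,x)$ of $\eta_s^N$ is regular, and its limit is the density $p_s(x)$ of $\eta_s$.

For general $f$, the variable $\eta_s^Nf=\int p_s^Nf\,d\mu$ is regular by (a) and (b). For $s=0$ use $\eta_0^N=\eta_0$ instead. Next, $m_sf-\eta_s^Nf$ is a martingale difference controlled by (A.4). Finally, $\phi_s^Nf=m_s(g_sf)/m_sg_s$ is covered by (b).

(2) Subtracting $\phi_sf$, assume $\eta_s(g_sf)=0$. Then

$$
(\eta_sg_s)\,\phi_s^Nf=(m_s-\eta_s)(g_sf)-(\phi_s^Nf)\,(m_s-\eta_s)g_s .
$$

Both terms on the right are $O(\alpha N^{-1/2})$. This follows from (A.4), the bound $p_s^N-p_s=O(N^{-1/2})$ and $|\phi_s^Nf|\le K_sm_s|f|$. The second assertion follows from

$$
(B_{s+1}^N-B_{s+1})f(x)=\frac{(\phi_s^N-\phi_s)\big(q(\cdot,x)\{f-B_{s+1}f(x)\}\big)}{p^N_{s+1}(x)},
$$

in which $f$ may also depend on $x$.

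(3) Unrolling (2.2) gives

$$
T_s^N-T_s=\sum_{r=1}^sB_{s,r}E_r,\qquad E_r=(B_r^N-B_r)([T_{r-1}^N]+\tilde h_{r-1}).
$$

The signed measure $B_{s,r}(x,\cdot)-B_{s,r}(x_*,\cdot)$ has variation at most $2(1-\kappa)^{s-r}$. By (2), $[T_s^N]-[T_s]=O(\alpha_sN^{-1/2})$. A second use of (2) gives

$$
E_r=(B_r^N-B_r)([T_{r-1}]+\tilde h_{r-1})+O(\alpha_r/N).
$$

This is regular with limit $0$ by (1) and (b), so $[T_s^N](x)$ is regular by (a). By (1) and (b) again, $v_s^N(x)$ is regular with limit $v_s(x)$. The same two steps apply to

$$
U_s^N-U_s=\sum_{r=1}^s\tilde N^{r-s-1}B_{s,r}\{v_r^N-v_r+(B_r^N-B_r)U_{r-1}^N\},
$$

where the geometric decay now comes from $\tilde N\ge2$. ∎

**Local variables.** A function $M$ of $\xi_{0:t}$ is *local at $s$ with scale $\alpha$* if it has two properties. First, $|M|\le CN^C\alpha$. Second, its values differ by at most $CN^C\alpha\rho^n$ on any two configurations that agree at all times within distance $n$ of $s$.

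If two configurations agree at times $s-n,\dots,s-1$, then (2.2), (A.3) and contraction give

$$
\operatorname{osc}(T_s^N-T_s^{N\prime})\le C\alpha_s\rho^n,\qquad \sup|U_s^N-U_s^{N\prime}|\le C\alpha_s^2\rho^n, \tag{A.8}
$$

where the prime refers to the second configuration.

**Lemma 8.** *Let $\ell\in\{1,2\}$, and let each $M_u$ be regular and local at $u$ with scale $\alpha_u^\ell$. Then*

$$
\sum_u|P_sM_u|=O(\alpha_s^\ell N^{-1/2}),\qquad \sum_u\sup|P_sM_u|\le CN^C\alpha_s^\ell,\qquad \operatorname{Var}\sum_uM_u\le\frac{CA_{2\ell}}N .
$$

*Proof.* We first prove forgetting, following [12]. Run two independent cloud chains from arbitrary values at time $n$. Apply (A.7) at time $s-1$ with $f=q(\cdot,x)$. Bound the terms with $r\le n$ by $\operatorname{osc}k_r$ and the others by (A.6). For either chain this gives

$$
\|p_s^N(x)-p_s(x)\|_2\le C(\rho^{s-n}+N^{-1/2}).
$$

Take $s-n=\lceil C\log N\rceil$, so that the right side is at most $CN^{-1/2}$. By joint convexity and the chi-square bound, the relative entropy between the two laws of $\xi_s$ is at most

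$$
N\underline\varepsilon^{-1}\int\mathbb E(p_s^N-p_s^{N\prime})^2\,d\mu\le C .
$$

Two laws with relative entropy at most $C$ are at total variation distance at most $1-e^{-C}/2$ [18, Lemma 2.6]. Hence the Dobrushin coefficient of $j$ steps of the cloud chain is at most $Ce^{-cj/\log N}$.

If $s>u$, then $M_u$ is uniformly within $CN^C\alpha_u^\ell\rho^{s-u}$ of an $\mathcal F_{s-1}$-measurable variable. If $s\le u$, it is uniformly within $CN^C\alpha_u^\ell\rho^{(u-s)/2}$ of a function of the clouds at times at least $(s+u)/2$, to which forgetting applies. In both cases,

$$
\sup|P_sM_u|\le CN^C\alpha_u^\ell e^{-c|u-s|/\log N}.
$$

This proves the second assertion. By (A.1), it also shows that the terms with $|u-s|>C'\log^2N$ sum to at most $C\alpha_s^\ell/N$ when $C'$ is large. By regularity, the other terms sum to

$$
O\big(\alpha_s^\ell(N^{-1/2}+N^{-1}\log^{10}N)\big)=O(\alpha_s^\ell N^{-1/2}).
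$$

The variance bound follows from the orthogonality of the $P_s$. ∎

### A.2 The forward error

**Lemma 9.** *We have $|\mathbb EG-\theta_t-b_t/N|\le CA_1/N^2$ and $|N\Sigma_G-\tilde\sigma_t^2|\le CA_2/N$. Moreover, for all $y>0$ and $z\in\mathbb R$,*

$$
\left|\mathbb E\,\Phi\left(\frac{z-G+\mathbb EG}{\sqrt y}\right)-\Phi\left(\frac z{\sqrt{y+\Sigma_G}}\right)\right|\le C\left(\frac{A_3}{N^2y^{3/2}}+\frac{A_4^{1/2}}{N^{3/2}y}\right).
$$

*Proof.* **Step 1: the mean.** Let $Y_s=Y_s(\psi_s,T_s^N+H_s)$, and denote the associated quantities in (A.5) by $\gamma_s^N,f_s^N,\lambda_s,\zeta_s$. By the reversal identity

$$
\phi_{s-1}^N(dx')Q(x',dx)=\eta_s^N(dx)B_s^N(x,dx'), \tag{A.9}
$$

the second ratio in $Y_s$ equals the first ratio in $Y_{s-1}$. For $s=0$ it equals $\theta_t$. Thus $G-\theta_t=\sum_{s=0}^tY_s$.

By Lemma 7, $\gamma_s^N(x)$ and $f_s^N(x)$ are regular at $s$, with scales $1$ and $\alpha_s$ and limits $\gamma_s(x)$ and $f_s(x)$. Mixed third moments of averages of bounded centered i.i.d. variables are of order $N^{-2}$. So (A.6) with $\ell=3$ gives

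$$
M_s:=N\,\mathbb E[Y_s\mid\mathcal F_{s-1}]=-\eta_s^N(\gamma_s^Nf_s^N)+O(\alpha_s/N).
$$

Hence $M_s$ is regular with scale $\alpha_s$ and limit $-\eta_s(\gamma_sf_s)$. Summing expectations proves the first assertion.

By (A.8), $Y_s$ changes by at most $C\alpha_s\rho^n$ between configurations that agree at times $s-n,\dots,s$. In particular, $M_s$ is local.

**Step 2: the martingale increments.** Let $D_s=P_sG$, so that

$$
D_s=Y_s-\mathbb E[Y_s\mid\mathcal F_{s-1}]+N^{-1}\sum_{u>s}P_sM_u .
$$

Lemma 8 and (A.6) with $\ell=2$ give $D_s=\lambda_s+R_s$, where

$$
R_s=-\lambda_s\zeta_s+\mathbb E[\lambda_s\zeta_s\mid\mathcal F_{s-1}]+O(\alpha_sN^{-3/2})=O(\alpha_s/N).
$$

Put $\upsilon_s=\mathbb E[D_s^2\mid\mathcal F_{s-1}]$. Since $\mathbb E[\lambda_s^2\zeta_s\mid\mathcal F_{s-1}]=O(\alpha_s^2N^{-2})$, we obtain

$$
N\upsilon_s=\eta_s^N\big((f_s^N)^2\big)+O(\alpha_s^2/N).
$$

Thus $N\upsilon_s$ is regular with scale $\alpha_s^2$ and limit $\eta_s(f_s^2)$. This proves the assertion on $\Sigma_G=\sum_s\mathbb E\upsilon_s$.

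Lemma 8 also gives $|D_s|\le CN^C\alpha_s$. Suppose that two configurations agree at times $s-n,\dots,s$, with $n\ge1$. For $u\ge s$, the conditional expectations in $P_sY_u$ integrate the future against the same laws in both configurations. So $P_sY_u$ changes by at most $C\alpha_u\rho^{u-s+n}$. Hence $D_s=\sum_{u\ge s}P_sY_u$ is local, and so is $N\upsilon_s$. By Lemma 8,

$$
\Big\|\sum_s\upsilon_s-\Sigma_G\Big\|_2\le CA_4^{1/2}N^{-3/2}. \tag{A.10}
$$

**Step 3: one increment.** Let $F:\mathbb R\to\mathbb R$ be bounded and predictable at $s$, with $|F'''|\le1$. We claim that

$$
|\mathbb EF(D_s)-\mathbb EF(\sqrt{\upsilon_s}Z)|\le C\alpha_s^3N^{-2}. \tag{A.11}
$$

The first two conditional moments agree. We may therefore subtract from $F$ its quadratic Taylor polynomial at $0$, after which $|F'(x)|\le x^2/2$. Put $\upsilon_s^0=\mathbb E[\lambda_s^2\mid\mathcal F_{s-1}]$ and make three replacements.

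- Replacing $D_s$ by $\lambda_s$ costs at most $\mathbb E\big[|R_s|(|\lambda_s|+|R_s|)^2\big]$.
- Replacing the $N$ conditionally i.i.d. summands of $\lambda_s$ by Gaussian variables, one at a time, costs at most $CN(\alpha_s/N)^3$.
- Replacing $\sqrt{\upsilon_s^0}Z$ by $\sqrt{\upsilon_s}Z$ costs at most $C\,\mathbb E\big[\mathbb E[R_s^2\mid\mathcal F_{s-1}]^{1/2}(\upsilon_s+\upsilon_s^0)\big]$.

Each cost is at most $C\alpha_s^3N^{-2}$.

**Step 4: summation.** Let $\Psi(x,y')=\Phi((z-x)/\sqrt{y'})$. Then

$$
\mathbb E\Psi(x+\sqrt\upsilon Z,y')=\Psi(x,y'+\upsilon),\qquad |\partial_x^3\Psi|\le Cy'^{-3/2},\qquad |\partial_{y'}\Psi|\le C/y'.
$$

Define the predictable quantities

$$
I_s=\mathbb 1\Big\{\sum_{r\le s}\upsilon_r\le\Sigma_G+y/2\Big\},\qquad y_s=y+\Sigma_G-\sum_{r\le s}I_r\upsilon_r\ge y/2 .
$$

Apply (A.11) to $x\mapsto I_s\Psi(\sum_{r<s}I_rD_r+x,y_s)$, whose third derivative is at most $Cy^{-3/2}$, and sum over $s$. The result is

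$$
\Big|\mathbb E\Psi\Big(\sum_sI_sD_s,y_t\Big)-\Psi(0,y+\Sigma_G)\Big|\le CA_3N^{-2}y^{-3/2}.
$$

On $\{I_t=1\}$ we have $\sum_sI_sD_s=G-\mathbb EG$, and replacing $y_t$ by $y$ costs at most $C|\sum_s\upsilon_s-\Sigma_G|/y$. Also, $\mathbb P(I_t=0)\le2\,\mathbb E|\sum_s\upsilon_s-\Sigma_G|/y$. Now use (A.10). ∎

### A.3 The backward error

A star denotes conditioning on $\mathcal F_t$.

**Lemma 10.** *We have $|N\Sigma_W-\varsigma_t^2|\le CA_2/N$. If $\Sigma_W>0$, then*

$$
\mathbb E\sup_z\big|\mathbb P_*(W\le z)-\Phi(z/\sqrt{\Sigma_W})\big|\le\frac{CA_4^{1/2}}{N^{3/2}\Sigma_W}.
$$

*Proof.* The symbol $\mathbf K$ denotes an $\mathcal F_t$-measurable variable that is $O(1)$. It may vary between occurrences and depend on time indices. We write $|\cdot|_p$ for the $\ell^p$ norm on $\mathbb R^N$. Let $\mathcal G_s$ be generated by $\mathcal F_t$ and $\hat\Lambda_{s+1},\dots,\hat\Lambda_t$.

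Define the $\mathcal G_s$-measurable probability vectors $\pi_s$ by $\pi_t=w_t$ and $\pi_{s-1}=\pi_s\hat\Lambda_s$. Put $d_s^i=\tau_s^i-T_s^N(\xi_s^i)$ and

$$
e_s^i=\sum_j\hat\Lambda_s(i,j)\{T_{s-1}^N(\xi_{s-1}^j)+\tilde h_{s-1}(\xi_{s-1}^j,\xi_s^i)\}-T_s^N(\xi_s^i).
$$

Given $\mathcal F_t$, the variable $e_s^i$ depends only on row $i$ of $\hat\Lambda_s$. It is centered, it is bounded by $C\alpha_s$, and its variance is $\bar v_s(i)=v_s^N(\xi_s^i)/\tilde N$. Since $d_0=0$ and $d_s=\hat\Lambda_sd_{s-1}+e_s$,

$$
W=\sum_{s=1}^t\sum_i\pi_s^ie_s^i .
$$

This is a martingale in reverse time. Therefore $\Sigma_W=\mathbb E\hat V$, where $\hat V=\sum_{s,i}(\pi_s^i)^2\bar v_s(i)$.

**Step 1: moments of $\pi_s$.** We show that, for each fixed integer $p\ge2$,

$$
\mathbb E_*|\pi_s|_p^p\le\mathbf KN^{1-p}. \tag{A.12}
$$

Given $\mathcal G_s$, the entry $\pi_{s-1}^j$ is a sum of independent nonnegative terms, one for each draw. Expanding over the partitions $\mathcal P$ of $\{1,\dots,p\}$ gives

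$$
\mathbb E[(\pi_{s-1}^j)^p\mid\mathcal G_s]\le\sum_{\mathcal P}\prod_{J\in\mathcal P}\sum_i\tilde N^{1-|J|}(\pi_s^i)^{|J|}\Lambda_s(i,j).
$$

Let $x_s=N^{p-1}|\pi_s|_p^p$. Jensen's inequality under $\pi_s$ gives $N^{b-1}|\pi_s|_b^b\le x_s^{(b-1)/(p-1)}$ for $1\le b\le p$.

Sum the display over $j$ and multiply by $N^{p-1}$. The one-block partition contributes $\tilde N^{1-p}x_s\le x_s/2$. By (A.2), a partition with $n\ge2$ blocks contributes at most $CK_{s-1}^{n-1}x_s^{(p-n)/(p-1)}$. Young's inequality yields

$$
\mathbb E[x_{s-1}\mid\mathcal G_s]\le\tfrac34x_s+CK_{s-1}^{p-1}.
$$

Since $x_t\le K_t^{p-1}$, (A.12) follows. One consequence is

$$
\mathbb E_*\sum_{i,j}\pi_s^i\hat\Lambda_s(i,j)\{(\pi_s^i)^3+(\pi_{s-1}^j)^3\}=\mathbb E_*\big(|\pi_s|_4^4+|\pi_{s-1}|_4^4\big)\le\mathbf KN^{-3}. \tag{A.13}
$$

**Step 2: pairs of backward paths.** Consider the Markov matrix $\Pi_s=\mathbb E_*[\hat\Lambda_s\otimes\hat\Lambda_s]$ on pairs of indices. Each of its rows dominates $(1-1/\tilde N)\kappa^2\,w_{s-1}\otimes w_{s-1}$. It therefore contracts oscillations by the factor $1-\kappa^2/2$.

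Write $(\operatorname{diag}k)(j,j')=k(j)\mathbb 1\{j=j'\}$. Direct computation gives

$$
\Pi_s\operatorname{diag}k=\tilde N^{-1}\operatorname{diag}(\Lambda_sk)+\Xi_sk, \tag{A.14}
$$

where

$$
\Xi_sk(i,i')=\big(1-\tilde N^{-1}\mathbb 1\{i=i'\}\big)\sum_j\Lambda_s(i,j)\Lambda_s(i',j)k(j).
$$

Since $|\Xi_sk|\le CK_{s-1}|k|_\infty/N$, iteration gives

$$
\Pi_s\cdots\Pi_{r+1}\operatorname{diag}k=\tilde N^{r-s}\operatorname{diag}(\Lambda_s\cdots\Lambda_{r+1}k)+\Gamma,\qquad \operatorname{osc}\Gamma\le\mathbf K\rho^{s-r}|k|_\infty/N. \tag{A.15}
$$

Let $\nu$ be a $\mathcal G_s$-measurable vector whose entries sum to zero. Apply $\nu\otimes\nu$ to (A.15) with $k=1$, and use $|\nu|_1^2\le N|\nu|_2^2$. This gives

$$
\mathbb E\big[|\nu\hat\Lambda_s\cdots\hat\Lambda_{r+1}|_2^2\mid\mathcal G_s\big]\le\mathbf K\rho^{s-r}|\nu|_2^2. \tag{A.16}
$$

**Step 3: the conditional variance of $\hat V$.** By (A.15), $\mathbb E[\hat V\mid\mathcal G_{s-1}]$ is the sum of a $\mathcal G_s$-measurable variable and

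$$
(\pi_{s-1}\otimes\pi_{s-1})(\operatorname{diag}k+\Gamma).
$$

Here $k$ and $\Gamma$ are $\mathcal F_t$-measurable, with $|k|\le C\alpha_s^2$ and $|\Gamma|\le\mathbf K\alpha_s^2/N$. We have removed a constant from $\Gamma$, which is allowed because $\pi_{s-1}$ has mass one.

Deleting the contribution $\pi_s^i\hat\Lambda_s(i,\cdot)$ of row $i$ from $\pi_{s-1}$ changes this quadratic form by at most

$$
C\alpha_s^2\,\pi_s^i\Big(\sum_j\hat\Lambda_s(i,j)\pi_{s-1}^j+\mathbf K/N\Big).
$$

Apply the Efron–Stein inequality over the rows, conditionally on $\mathcal G_s$. With Jensen's inequality, (A.12) and (A.13), it bounds the second moment of $\mathbb E[\hat V\mid\mathcal G_{s-1}]-\mathbb E[\hat V\mid\mathcal G_s]$ by $C\alpha_s^4N^{-3}$. Therefore

$$
\mathbb E\operatorname{Var}_*\hat V\le CA_4N^{-3}. \tag{A.17}
$$

**Step 4: the conditional mean of $\hat V$.** Let $\bar U_s(i)=U_s^N(\xi_s^i)$, so that $\bar U_s=\bar v_s+\tilde N^{-1}\Lambda_s\bar U_{s-1}$. By (A.14),

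$$
\operatorname{diag}\bar v_s=\operatorname{diag}\bar U_s-\Pi_s\operatorname{diag}\bar U_{s-1}+\Xi_s\bar U_{s-1}.
$$

Telescoping gives $\mathbb E_*\hat V=\sum_{s=1}^tV_s$, where

$$
V_t=\sum_j(w_t^j)^2\bar U_t(j),\qquad V_s=(w_t\otimes w_t)\Pi_t\cdots\Pi_{s+2}\,\Xi_{s+1}\bar U_s\quad(s<t).
$$

By (A.8) and the contraction of the $\Pi_u$, the variable $NV_s$ is local at $s$ with scale $\alpha_s^2$. We now show that it is regular.

Let $k$ be an $\mathcal F_t$-measurable vector. The variables $\pi_n\Lambda_n\cdots\Lambda_{s+2}k$, for $n=t,\dots,s+1$, form a martingale. Its increment due to $\hat\Lambda_n$ has conditional variance at most $C\rho^{n-s}|\pi_n|_2^2(\operatorname{osc}k)^2$. Hence $\operatorname{Var}_*(\pi_{s+1}k)\le\mathbf K(\operatorname{osc}k)^2/N$.

For $s<t$,

$$
V_s=\sum_j\bar U_s(j)\,\mathbb E_*\Big[(\pi_{s+1}\Lambda_{s+1})_j^2-\tilde N^{-1}\sum_i(\pi_{s+1}^i)^2\Lambda_{s+1}(i,j)^2\Big].
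$$

Use the variance bound with $k=\Lambda_{s+1}(\cdot,j)\le Cw_s^j$ for the first term, and (A.12) for the second. With $\bar\pi_s=\mathbb E_*\pi_s$ we obtain

$$
NV_s=N\sum_j(\bar\pi_s^j)^2\bar U_s(j)+O(\alpha_s^2/N). \tag{A.18}
$$

Put $k^j=q(\xi_s^j,\cdot)/p_{s+1}^N\le C$, so that $\bar\pi_s^j/w_s^j=\phi_t^NB^N_{t,s+1}k^j$. Telescoping with (A.9) gives

$$
\frac{\bar\pi_s^j}{w_s^j}=\frac{\psi_s(\xi_s^j)}{\phi_s^N\psi_s}+\sum_{n=s+1}^tY_n(\psi_n,B^N_{n,s+1}k^j).
$$

By (A.6), the last sum consists of martingale differences of size $O(\rho^{n-s}N^{-1/2})$ and a remainder $O(1/N)$. These bounds hold conditionally on $\mathcal F_s$.

Square this expression and sum it against the coefficients $N(w_s^j)^2\bar U_s(j)$. They are $\mathcal F_s$-measurable, and their total is at most $CK_s\alpha_s^2$. Then (A.18) becomes

$$
NV_s=\frac{\phi_s^N(g_s\psi_s^2U_s^N)}{(m_sg_s)(\phi_s^N\psi_s)^2}+\sum_{n>s}\Delta_n+O(\alpha_s^2/N),
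$$

with martingale differences $\Delta_n=O(\alpha_s^2\rho^{n-s}N^{-1/2})$. For $s=t$ this holds with the first term alone. The first term is at most $CK_s\alpha_s^2$, so the quotient rule applies to it. By Lemma 7, $NV_s$ is regular with limit $\eta_s(\gamma_s^2U_s)$.

Taking expectations proves the first assertion of the lemma. Lemma 8 and (A.17) give

$$
\|\hat V-\Sigma_W\|_2\le CA_4^{1/2}N^{-3/2}. \tag{A.19}
$$

**Step 5: Stein's method.** Apply Lemma 11 conditionally on $\mathcal F_t$, with $y=\Sigma_W$. The independent variables are the rows of the matrices $\hat\Lambda_s$, and the summands are $W_{(s,i)}=\pi_s^ie_s^i$.

Resample row $(s,i)$, mark the new values by a prime, and put $\delta_s^i=e_s^i-e_s^{i\prime}$. The differences in Lemma 11 are

$$
\Delta'_{(s,i)}=\pi_s^i\delta_s^i,\qquad \Delta_{(s,i)}=\pi_s^i\{\delta_s^i+(\hat\Lambda_s-\hat\Lambda_s')(i,\cdot)\,d_{s-1}\}.
$$

Let $\mathbb E'$ integrate over the new row. Take $\omega(x)=x/2$ for $S$ and $\omega(x)=|x|$ for $\tilde S$. Both statistics then have the form

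$$
\sum_{s,i}(\pi_s^i)^2\,\mathbb E'[\omega(\delta_s^i)\delta_s^i]+\sum_s\nu_sd_{s-1},\qquad \nu_s=\sum_i(\pi_s^i)^2\,\mathbb E'\big[\omega(\delta_s^i)(\hat\Lambda_s-\hat\Lambda_s')(i,\cdot)\big].
$$

In the first sum, the conditional means of the terms given $\mathcal G_s$ add up to $\hat V$ for $S$ and to $0$ for $\tilde S$. The centered terms are orthogonal. By (A.12), their sum has second moment at most $CA_4N^{-3}$.

In the second sum, $\nu_s$ is $\mathcal G_{s-1}$-measurable and its entries sum to zero. Moreover,

$$
|\nu_s(j)|\le C\alpha_s\sum_i(\pi_s^i)^2(\hat\Lambda_s+\Lambda_s)(i,j).
$$

The Cauchy–Schwarz inequality gives

$$
\sum_j\Big(\sum_i(\pi_s^i)^2\hat\Lambda_s(i,j)\Big)^2\le\sum_{i,j}(\pi_s^i)^3\hat\Lambda_s(i,j)\pi_{s-1}^j .
$$

By (A.13), and by Jensen's inequality for the part with $\Lambda_s$, we get $\mathbb E_*|\nu_s|_2^2\le\mathbf K\alpha_s^2N^{-3}$. Unrolling $d_{s-1}$ gives

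$$
\sum_s\nu_sd_{s-1}=\sum_r\vartheta_re_r,\qquad \vartheta_r=\sum_{s>r}\nu_s\hat\Lambda_{s-1}\cdots\hat\Lambda_{r+1}.
$$

The vector $\vartheta_r$ is $\mathcal G_r$-measurable. By (A.16) and Minkowski's inequality, $\mathbb E|\vartheta_r|_2^2\le C\alpha_r^2N^{-3}$. By orthogonality, the second sum also has second moment at most $CA_4N^{-3}$.

Together with (A.19), this yields $\mathbb E|S-\Sigma_W|+\mathbb E|\tilde S|\le CA_4^{1/2}N^{-3/2}$, as required. ∎

### A.4 Proof of Proposition 2

Let $\mathsf V(x)$ be the variance of $h_t$ under the backward chain with kernels $B_s$ started from $X_t=x$. Define $\mathsf V^N(x)$ in the same way from the $B_s^N$. The martingale decomposition of $h_t$ and (A.2) give

$$
\mathsf V=\sum_{s=1}^tB_{t,s}v_s\asymp v_t+\sum_{1\le s<t}\phi_sv_s,
$$

and likewise for $\mathsf V^N$. Next, $U_s=\sum_{r=1}^s\tilde N^{r-s-1}B_{s,r}v_r$, with $B_{s,r}v_r\asymp\phi_rv_r$ for $r<s$. We also have $\gamma_s\asymp g_s$, $\eta_s(\gamma_s^2)\asymp1$ and $\mu(g_t^2)\asymp1$. Hence

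$$
\varsigma_t^2\asymp\mu(g_t^2v_t)+\sum_{1\le s<t}\phi_sv_s\asymp\mu(g_t^2\mathsf V). \tag{A.20}
$$

This proves (2), because $g_t>0$ and $\phi_t$ is equivalent to $\mu$.

We need one covariance bound. For $r\ge s+2$, the measure $B_{r,s+1}(x,\cdot)$ has a density with respect to $\phi_{s+1}$ that lies in $[\kappa,\kappa^{-1}]$ and has oscillation at most $C\rho^{r-s}$ in $x$. So, for the backward chain with any terminal law, the conditional law of $(X_s,X_{s+1})$ given $X_{r:t}$ has a density within $C\rho^{r-s}$ of $1$ relative to its marginal law. Summing covariances gives, for bounded functions $k_s$,

$$
\operatorname{Var}\sum_sk_s(X_s,X_{s+1})\le C\sum_s\mathbb Ek_s^2(X_s,X_{s+1}). \tag{A.21}
$$

*Proof of (3).* Work under $\phi_{0:t|t}$. We have

$$
\operatorname{Var}h_t=\operatorname{Var}_{\phi_t}T_t+\sum_{s=1}^t\phi_{s|t}v_s .
$$

By (A.3) and (A.20), $c\varsigma_t^2\le\operatorname{Var}h_t\le C(\varsigma_t^2+\alpha_t^2)$. Put $k_s=T_s+H_s-\theta_t$. By (A.21),

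$$
\sum_s\phi_{s|t}(k_s^2)=\operatorname{Cov}\Big(h_t,\sum_sk_s(X_s)\Big)\le C\Big(\operatorname{Var}h_t\sum_s\phi_{s|t}(k_s^2)\Big)^{1/2}.
$$

Thus $\tilde\sigma_t^2\le C\sum_s\phi_{s|t}(k_s^2)\le C\operatorname{Var}h_t$.

*Proof of (1).* For $s<t$, keep only the squares of the individual draws in $(\pi_s^j)^2$. This gives

$$
\mathbb E_*(\pi_s^j)^2\ge\tilde N^{-1}\sum_i\mathbb E_*(\pi_{s+1}^i)^2\Lambda_{s+1}(i,j)\ge cw_s^j/N .
$$

Also, $w_t^j\ge g_t(\xi_t^j)/(N\bar\delta)$. Therefore

$$
N\Sigma_W\ge c\,\mathbb E\Big[\mu(g_t^2v_t^N)+\sum_{1\le s<t}\phi_s^Nv_s^N\Big]\ge c\,\mu(g_t^2\,\mathbb E\mathsf V^N).
$$

By (A.20), it remains to prove that $\mathbb E\mathsf V^N(x)\ge c\mathsf V(x)$ for each $x$.

Fix $x_t=x$. For $s<t$, let $\nabla_sh$ be the change in $h_t$ when $x_s$ is replaced by $x_s'$. Set

$$
u_s=\tfrac12(\phi_{s-1}\otimes\phi_s\otimes\phi_s\otimes\phi_{s+1})\big((\nabla_sh)^2\big),
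$$

omitting factors with index $-1$ or $t$. Define $u_s^N$ in the same way from the particle filters. We show that

$$
\mathbb E\mathsf V^N(x)\ge c\sum_s\mathbb Eu_s^N,\qquad \mathbb Eu_s^N\ge cu_s,\qquad \sum_su_s\ge c\mathsf V(x).
$$

For the first inequality, consider the particle backward chain. Given the coordinates of one parity, the others are independent and $h_t$ is a sum of functions of single coordinates. Hence $2\mathsf V^N(x)$ is at least the sum over $s$ of the mean conditional variance of $h_t$ given all coordinates but $X_s$. By (A.2), the conditional law of $X_s$ dominates $c\phi_s^N$, and the law of $(X_{s-1},X_{s+1})$ dominates $c\,\phi_{s-1}^N\otimes\phi_{s+1}^N$.

For the second, use $w_r^i\ge g_r(\xi_r^i)/(N\bar\delta)$ and keep only the terms with two distinct particles at time $s$. These are at least half of the terms, since $N\ge2$. The particles in each such term have a joint law dominating $c\,\eta_{s-1}\otimes\eta_s\otimes\eta_s\otimes\eta_{s+1}$, and $g_r\eta_r\ge\underline\delta\phi_r$ as measures.

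For the third, take the Hoeffding decomposition of $h_t$ under $\phi_0\otimes\cdots\otimes\phi_{t-1}$. It writes $h_t$ as a constant plus orthogonal centered terms $k_s(x_s,x_{s+1})$. By the Efron–Stein inequality, their squared norms sum to at most $\sum_su_s$. Under the exact backward chain, the law of two consecutive coordinates is at most $C$ times their law under the product measure. Now apply (A.21). ∎

### A.5 Proofs of Theorem 1, Proposition 3 and the corollaries

*Theorem 1.* By Proposition 2, $\Sigma_W\ge c\varsigma_t^2/N>0$. We have

$$
\mathbb P(\hat\theta_t-\mathbb E\hat\theta_t\le z)=\mathbb E\,\mathbb P_*(W\le z-G+\mathbb EG).
$$

Apply Lemma 10 and then Lemma 9 with $y=\Sigma_W$. Since $\operatorname{Var}\hat\theta_t=\Sigma_W+\Sigma_G$, we obtain

$$
\mathsf d(\hat\theta_t)\le C\left(\frac{A_3}{N^2\Sigma_W^{3/2}}+\frac{A_4^{1/2}}{N^{3/2}\Sigma_W}\right)\le\frac C{\sqrt N}\left(\frac{A_3}{\varsigma_t^3}+\frac{A_4^{1/2}}{\varsigma_t^2}\right).\qquad∎
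$$

*Proposition 3.* The bounds on $b_t$ and $\sigma_t^2$ follow from (A.1) and (A.3). The expansions are contained in Lemmas 9 and 10. ∎

*Corollaries 4 and 5.* The bound (3.1) follows from $A_p\le a^pt$. In Corollary 5, $A_p=(\operatorname{osc}k)^p$, and (A.2) and (A.20) give $\varsigma_t^2\ge c\operatorname{Var}_{\phi_{\hat s}}(k)$. Hence $\mathsf d(\hat\theta_t)\le C/\sqrt N$ in that case.

In both cases, Propositions 2 and 3 show that $N\operatorname{Var}\hat\theta_t/\sigma_t^2$ is bounded below and is within $C/N$ of $1$. Changing the scale therefore costs at most $C/N$.

In Corollary 5, the standardized bias is at most $C/\sqrt N$. In Corollary 4, it is within $Ct^{1/2}N^{-3/2}$ of $b_t/(\sigma_t\sqrt N)$. Since $2/N\le(Nt)^{-1/2}(1+t/N)$, (3.2) follows. ∎

### A.6 Proof of Proposition 6

In this model the particles are i.i.d. The backward indices are uniform and independent of them, and $\hat\theta_t=\sum_{s<t}\sum_i\pi_s^i\xi_s^i$. Let $R=\sum_{s<t}|\pi_s|_2^2$, and index the $Nt$ pairs $(s,i)$ by $n$. The standardized estimator is

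$$
M=\sum_nr_n\epsilon_n,\qquad r_n=\pi_s^i/\sqrt{\mathbb ER}.
$$

The $\epsilon_n$ are i.i.d. standardized Bernoulli variables, independent of the $r_n$, with third moment $\kappa_3>0$. Put $\varpi=\sum_nr_n^2=R/\mathbb ER$, so that $\mathbb E\varpi=1$.

(1) Here $v_s\equiv2/9$, so the upper bound follows from (A.20) and Corollary 4.

For the lower bound, note that $|\pi_s|_p^p\ge N^{1-p}$, while (A.12) gives $\mathbb E|\pi_s|_p^p\le C_pN^{1-p}$. Hence $\mathbb ER\asymp t/N$, and

$$
\sum_nr_n^3\ge\frac c{\sqrt{Nt}},\qquad \mathbb E\sum_nr_n^4\le\frac C{Nt},\qquad \mathbb E\Big(\sum_nr_n^3\Big)^2\le Nt\,\mathbb E\sum_nr_n^6\le\frac C{Nt}.
$$

Condition on $r=(r_n)$ and replace the $\epsilon_n$ by Gaussian variables one at a time, expanding $\Phi$ to third order. Apply the same replacement to the resulting expectations of $\Phi'''$. This gives

$$
\Big|\mathbb E[\Phi(M)\mid r]-\frac12-\frac{\kappa_3}6\,\mathbb E[\Phi'''(\sqrt\varpi Z)\mid r]\sum_nr_n^3\Big|\le C\sum_nr_n^4+C\Big(\sum_nr_n^3\Big)^2 .
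$$

We have $\mathbb E[\Phi'''(\sqrt\varpi Z)\mid r]=-(2\pi)^{-1/2}(1+\varpi)^{-3/2}$, and $\mathbb E(1+\varpi)^{-3/2}\ge2^{-3/2}$ by Jensen's inequality. Since $\Phi$ has total variation one,

$$
\mathsf d(\hat\theta_t)\ge\tfrac12-\mathbb E\Phi(M)\ge c(Nt)^{-1/2}-C(Nt)^{-1}.
$$

(2) Put $R_k=|\pi_{t-k}|_2^2$, so that $R=\sum_{k=1}^NR_k\le N$. For uniform draws, the events that two given rows choose the same index are pairwise independent. Therefore

$$
\mathbb E[1-R_{k+1}\mid\mathcal G_{t-k}]=(1-1/N)(1-R_k),
$$

$$
\operatorname{Var}(R_{k+1}\mid\mathcal G_{t-k})=\frac2N\Big(1-\frac1N\Big)\sum_{i\ne j}(\pi_{t-k}^i\pi_{t-k}^j)^2 .
$$

The first identity gives $\mathbb ER\ge cN$. It also shows that the martingale increments of $R$ are

$$
\big(R_{k+1}-\mathbb E[R_{k+1}\mid\mathcal G_{t-k}]\big)\sum_{j=0}^{N-k-1}(1-1/N)^j .
$$

Hence

$$
\operatorname{Var}R\ge cN\sum_{N/4\le k\le N/2}\mathbb E\sum_{i\ne j}(\pi_{t-k}^i\pi_{t-k}^j)^2 .
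$$

Start four walkers at independent uniform indices at time $t$ and let them follow the backward indices. The last expectation is the probability that, after $k$ steps, walkers 1 and 2 coincide, walkers 3 and 4 coincide, and the two pairs differ.

Fix $1\le k_1<k_2\le N/4$. The event that the two pairs merge at steps $k_1$ and $k_2$, with no other merger up to step $k$, has probability at least $N^{-2}(1-6/N)^{k+1}$. These events are disjoint, so the expectation is at least $c$ for large $N$. Thus $\operatorname{Var}\varpi\ge c$.

Finally, $\varpi\le C$ and $r_n\le CN^{-1/2}$, so $\sum_nr_n^3\le CN^{-1/2}$. Lindeberg replacement gives $\mathbb E\cos M=\mathbb Ee^{-\varpi/2}+o(1)$. Strong convexity on $[0,C]$ gives $\mathbb Ee^{-\varpi/2}\ge e^{-1/2}+c\operatorname{Var}\varpi$. So no subsequence of $M$ converges in law to $Z$. ∎

## Appendix B: Technical results

**Lemma 11.** *Let $\mathbf x=(\mathbf x_n)$ be a finite family of independent random elements. Let $W=\sum_nW_n(\mathbf x)$, where each $W_n$ is bounded and has mean zero given $(\mathbf x_j)_{j\ne n}$. Let $\mathbf x^n$ be obtained by replacing $\mathbf x_n$ with an independent copy, and put*

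$$
\Delta_n=W(\mathbf x)-W(\mathbf x^n),\qquad \Delta_n'=W_n(\mathbf x)-W_n(\mathbf x^n),
$$

$$
S=\tfrac12\sum_n\mathbb E[\Delta_n\Delta_n'\mid\mathbf x],\qquad \tilde S=\sum_n\mathbb E\big[\Delta_n|\Delta_n'|\mid\mathbf x\big].
$$

*Then, for every $y>0$,*

$$
\sup_z|\mathbb P(W\le z)-\Phi(z/\sqrt y)|\le\big(\mathbb E|S-y|+2\,\mathbb E|\tilde S|\big)/y .
$$

*Proof.* By scaling, take $y=1$. Let $f$ be the bounded solution of Stein's equation

$$
f'(w)-wf(w)=\mathbb 1\{w\le z\}-\Phi(z),
$$

with $f'(z)$ defined by the equation. By [4, Lemma 2.3], $|f'|\le1$, and $wf(w)$ is increasing and bounded by $1$ in absolute value. Thus $F(w)=wf(w)+\mathbb 1\{w>z\}$ is increasing, $|F|\le2$, and $|f'(w)-f'(w')|\le|F(w)-F(w')|$. Consequently,

$$
|f(W)-f(W-\Delta_n)-\Delta_nf'(W)|\le\Delta_n\{F(W)-F(W-\Delta_n)\}.
$$

The pair $(\mathbf x,\mathbf x^n)$ is exchangeable, and $\mathbb E[W_n(\mathbf x)\mid\mathbf x^n]=0$. Hence

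$$
\mathbb E[W_nf(W)]=\tfrac12\mathbb E\big[\Delta_n'\{f(W)-f(W-\Delta_n)\}\big],
$$

$$
\tfrac12\mathbb E\big[|\Delta_n'|\Delta_n\{F(W)-F(W-\Delta_n)\}\big]=\mathbb E\big[|\Delta_n'|\Delta_nF(W)\big].
$$

Summing over $n$ gives $|\mathbb E[Wf(W)-Sf'(W)]|\le\mathbb E[\tilde SF(W)]\le2\,\mathbb E|\tilde S|$. Stein's equation and $|f'|\le1$ finish the proof. ∎

## References

1. J. Bérard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19(94), 2014.
2. G. Cardoso, E. Moulines and J. Olsson. Particle-based, rapid incremental smoother meets particle Gibbs. arXiv:2209.10351.
3. S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
4. L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
5. H.-D. Dau and N. Chopin. On backward smoothing algorithms. *Ann. Statist.* 51, 2023. arXiv:2207.00976.
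6. P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM M2AN* 44, 2010.
7. P. Del Moral and S. Tindel. A Berry–Esseen theorem for Feynman–Kac and interacting particle models. *Ann. Appl. Probab.* 15, 2005.
8. D. Dolgopyat and Y. Hafouta. A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probab. Theory Related Fields* 186, 2023.
9. R. Douc, A. Garivier, E. Moulines and J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* 21, 2011.
10. C. Dubarry and S. Le Corff. Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli* 19, 2013.
11. P. Gloaguen, S. Le Corff and J. Olsson. A pseudo-marginal sequential Monte Carlo online smoothing algorithm. *Bernoulli* 28, 2022.
12. J. Karjalainen, A. Lee, S. S. Singh and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.
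13. R. Lachièze-Rey and G. Peccati. New Kolmogorov bounds for functionals of binomial point processes. arXiv:1505.04640.
14. A. Mastrototaro, J. Olsson and J. Alenlöv. Fast and numerically stable particle-based online additive smoothing: the AdaSmooth algorithm. *J. Amer. Statist. Assoc.* 119, 2024.
15. J. Olsson and J. Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. *Bernoulli* 23, 1951–1996, 2017. arXiv:1412.7550.
16. Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47, 2019.
17. Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds for functionals of independent random variables. *Stochastic Process. Appl.*, 2025.
18. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
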